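# How many contracts does a multistage risked equilibrium need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The welfare theorems of Ferris and Philpott for risk-averse agents with storage assume a complete market for risk. We determine how far this assumption can be relaxed if a welfare loss of $\varepsilon$ is accepted. Producers have convex storage technologies with non-random data and bounded outputs and costs. They sell one commodity to a buyer who has random demand with a price cap and is no more risk averse than any producer. The numbers of producers, stocks and scenarios are unrestricted. For $T\ge3$ stages and small $\varepsilon$, the worst-case number of contracts needed is a tower of $T-2$ exponentials with $\Theta(\varepsilon^{-1/2})$ at the top, where the constants do not depend on $T$. The lower bound allows arbitrary payoffs, and holds even if the risk market is complete at every node except the root. Almost all investment and social surplus are lost in every equilibrium of our examples. When each producer has a single reservoir with Lipschitz costs and no inflow, the tower collapses to one exponential, but four stages can still require $\exp(\Omega(\varepsilon^{-2/7}))$ contracts.

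*Key words:* coherent risk measure, incomplete market, storage, welfare theorem, lower bound

## 1. Introduction

The owner of a storage facility is exposed to today's price and also to news about future prices. A risk-averse owner who cannot hedge this exposure may store or invest too little. Ferris and Philpott (2022), building on Ralph and Smeers (2015) and Philpott et al. (2016), show that a complete set of Arrow-Debreu securities at each node of a scenario tree removes this inefficiency. If agents have strictly monotone coherent risk measures with intersecting polyhedral risk sets, then competitive equilibria solve a risk-averse planning problem. They point out that such a market is unrealistic, and that experiments with fewer instruments have given mixed results.

There are reasons to hope that a modest number of contracts will do. Options can greatly enlarge the span of a market (Ross 1976), and Willems and Morbee (2010) find that one to three options capture most of the benefit of hedging in an electricity model. The case looks especially favorable when there is one commodity and the producers face no physical uncertainty, so that all their risk comes from a single spot price. We show that even this case can require an enormous market, and we identify its size.

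The closest work we know is that of Khajepour et al. (2025). They refine bundles of Arrow-Debreu securities in a two-stage market, and prove monotone improvement and convergence to the complete market. Hübner (2026) uses quantization to choose a limited set of states for contingent electricity contracts, also with two stages. Pennock and Wellman (2000) study when probabilistic independence permits a small market to be efficient. For storage, the preprint *The Theory of Storage in a Power System with Stochastic Demand* (2025) shows that conventional contracts do not give a perfect hedge, and Suski et al. (2026) compare particular support contracts numerically. We know of no earlier bounds that match the number of arbitrary contracts to the welfare loss of a multistage risked equilibrium.

Write $\exp_0(x)=x$ and $\exp_{l+1}(x)=e^{\exp_l(x)}$. Under the assumptions of Section 2, we prove the following.

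1. For $T\ge3$, every economy has a market of at most $\exp_{T-2}(O(\varepsilon^{-1/2}))$ contracts in which an equilibrium exists and every equilibrium loses at most $\varepsilon$.
2. For small $\varepsilon$, some economies need $\exp_{T-2}(\Omega(\varepsilon^{-1/2}))$ contracts. Both the height of the tower and the order of its argument are therefore exact.
3. For single-reservoir producers and fixed $T\ge4$, the number needed lies between $\exp(\Omega(\varepsilon^{-2/7}))$ and $\exp(O(\varepsilon^{-1/2}))$.

The tower arises because information in a tree consists of distributions of distributions (Pflug 2009), while a storage technology offers choices between later choices (cf. Kreps 1979). We pair these two hierarchies using set systems with small intersections, of the kind used by Nisan and Wigderson (1994). Iterating a nearly orthogonal family to build a tower is an idea familiar from Gowers (1997). The upper bound uses a form of bisimulation (Milner 1989) and an entropy estimate of Bronshtein (1976). The single-reservoir example realizes a pattern matrix in the sense of Sherstov (2011).

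Section 2 gives the model, and Sections 3 and 4 give the upper and lower bounds. Section 5 treats single reservoirs and Section 6 discusses the results. Appendix A proves the lemmas on equilibrium, Appendix B contains three combinatorial lemmas, and Appendix C proves the main results.

## 2. Models

Let $\mathcal N$ be a finite scenario tree whose nodes have positive probability. The root $0$ is at stage 1 and every leaf is at stage $T$. Node $n$ has parent $n_-$ and set of children $n_+$, and $t$ denotes its stage.

There is a finite set $\mathcal A$ of producers, with sizes $s_a>0$ that sum to 1. Per unit of size, producer $a$ starts with a given stock vector and chooses a *policy* satisfying
$$
x_a(n)\le x_a(n_-)+G_{at}u_a(n)+\omega_{at},\qquad u_a(n)\in\mathcal U_a,\quad x_a(n)\in\mathcal X_a,\qquad n\in\mathcal N. \tag{1}
$$
The sets $\mathcal U_a,\mathcal X_a$ are compact, convex and of any finite dimension, and we assume that a policy exists. The output is $y_a(n)=g_{at}(u_a(n))$ with $g_{at}$ linear. The cost is $c_a(n)=C_{at}(u_a(n))$ with $C_{at}$ continuous and convex. The totals are $y=\sum_as_ay_a$ and $c=\sum_as_ac_a$. A buyer $b$ purchases $d(n)\in\mathbb R$ and has convex nonincreasing disbenefit $C_{bn}(d(n))$.

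This is the storage model of Ferris and Philpott (2022) without transfers of resources between agents. Only the buyer's data depend on the node. The producers' data depend on the stage alone.

**Assumption 1.** *The functions $g_{at}$ and $C_{at}$ take values in $[-1,1]$ on $\mathcal U_a$, and each $C_{bn}$ is 1-Lipschitz.*

The Lipschitz condition acts as a price cap of 1.

At each non-leaf node, agent $i\in\mathcal A\cup\{b\}$ has a risk set $\mathcal D_i(n)$, which is a nonempty polytope of strictly positive probability vectors on $n_+$. The agent evaluates a disbenefit process $Z$ by $R_i(Z)=Z(0)+\theta(0)$, where $\theta=0$ at the leaves and
$$
\theta(n)=\max_{\nu\in\mathcal D_i(n)}\sum_{m\in n_+}\nu(m)\big(Z(m)+\theta(m)\big).
$$
The functional $R_i$ is sublinear and strictly increasing in each $Z(n)$. Adding a constant at all nodes of one stage adds that constant to $R_i$.

**Assumption 2.** *$\mathcal D_b(n)\subseteq\mathcal D_a(n)$ for all producers $a$ and non-leaf nodes $n$.*

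This holds, for example, when all agents have the same risk measure. An *economy* is a model of this form satisfying Assumptions 1 and 2. The intersection of its risk sets is $\mathcal D_b(n)$, so the social planning problem is
$$
\text{SO:}\qquad v^*=\min\ R_b\big(C_{bn}(y(n))+c(n)\big)\quad\text{subject to (1)}.
$$

### 2.1. Contract markets

A *market* consists of $k$ contracts and a position limit $\bar w\in[1,\infty]$. Contract $j$ pays $h_j(n,\pi)$ at each node $n\ne0$. This payment can be any continuous function of the spot price process $\pi\in\mathbb R^{\mathcal N}$. At the root, agent $i$ buys a portfolio $w_i\in\mathbb R^k$ with $\|w_i\|_\infty\le\bar w$ at prices $q$. Put $\Gamma(0,w)=q^\top w$ and $\Gamma(n,w)=-w^\top h(n,\pi)$ for $n\neq0$. The disbenefits are
$$
\begin{aligned}
Z_a(n)&=s_a\big(c_a(n)-\pi(n)y_a(n)\big)+\Gamma(n,w_a),\\
Z_b(n)&=C_{bn}(d(n))+\pi(n)d(n)+\Gamma(n,w_b).
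\end{aligned}
$$

**Definition 1.** An *equilibrium* consists of prices $(\pi,q)$ and decisions such that each agent minimizes $R_i(Z_i)$ at these prices, $\sum_iw_i=0$, and $0\le\pi(n)\perp y(n)-d(n)\ge0$ for all $n$. Its *loss* is $\sum_iR_i(Z_i)-v^*$.

The loss is nonnegative, since $\sum_iR_i(Z_i)\ge R_b(\sum_iZ_i)\ge v^*$. The first welfare theorem of Ferris and Philpott says that it is zero in a complete market. As in Radner (1972), position limits ensure existence.

**Lemma 1.** *Every market with $\bar w<\infty$ has an equilibrium.*

**Definition 2.** $K(T,\varepsilon)$ is the least $k$ such that every $T$-stage economy has a market of at most $k$ contracts with an equilibrium of loss at most $\varepsilon$.

The market may be designed with full knowledge of the economy, and the designer may select the best equilibrium.

## 3. Contracts that suffice

The loss is small whenever the producers' cash flows under one good plan can be traded. The producers need not follow this plan in equilibrium.

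**Lemma 2.** *Consider policies with outputs $\tilde y_a(n)$ and with costs at most $\tilde c_a(n)$. Suppose there are portfolios $\tilde w_a\in[-1,1]^k$ such that*
$$
\tilde w_a^\top h(n,\pi)=\pi(n)\tilde y_a(n)-\tilde c_a(n)\qquad\text{for all }a,\ \pi\text{ and }n\ne0 .
$$
*Let $\tilde y=\sum_as_a\tilde y_a$ and $\tilde c=\sum_as_a\tilde c_a$. Then every equilibrium satisfies*
$$
\sum_iR_i(Z_i)\le R_b\big(C_{bn}(\tilde y(n))+\tilde c(n)\big).
$$

We apply this to a plan that distinguishes only a bounded number of events. For each event, a *contingent bond* pays 1 and a *contingent forward* pays the spot price.

**Theorem 1.** *There is an absolute constant $\kappa_1$ with the following property. For $T\ge3$ and $0<\varepsilon\le1$, every $T$-stage economy has a set of at most $\exp_{T-2}(\kappa_1/\sqrt\varepsilon)$ contingent bonds and forwards with which every equilibrium has loss at most $\varepsilon$, for any $\bar w\in[1,\infty]$.*

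## 4. Contracts that are necessary

### 4.1. Unhedged exposure

Our examples use the one-step risk measure
$$
\rho(X)=\tfrac12\mathbb E X+\tfrac12\mathrm{AVaR}_{1/2}(X)=\mathbb EX+\tfrac12\min_{\zeta\in\mathbb R}\mathbb E|X-\zeta|. \tag{2}
$$
Its risk set consists of the probability vectors lying between $\frac12$ and $\frac32$ times the true conditional probabilities.

An economy is *price driven* if every producer uses $\rho$ at every node, the buyer is risk neutral under the true probabilities, and $C_{bn}(d)=-p(n)d$ with $p(n)\in[0,1]$ and $p(0)=0$. We also require the $M$ children of the root to be equally likely. For $V\in\mathbb R^M$ and a subspace $S$, let
$$
\operatorname{dist}(V,S)=\min_{W\in S}\frac1M\sum_{m}|V(m)-W(m)|.
$$

The lower bounds also cover markets with *later trading*. By this we mean that at nodes other than the root, agents may take unlimited positions in any further contracts. These can include the original $k$ contracts and a complete set of Arrow-Debreu securities.

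**Lemma 3.** *Consider an equilibrium of a price-driven economy with $k$ contracts, with or without later trading. Then $\pi=p$. For each stage-2 node $m$, let $V_a(m)$ be any upper bound on the conditional expectation, given $m$, of the sum of $p(n)y_a(n)-c_a(n)$ over stages $2,\dots,T$. There is a subspace $S\subseteq\mathbb R^M$ of dimension at most $k+1$ such that*
$$
\sum_iR_i(Z_i)\ge\sum_as_a\Big(c_a(0)-\mathbb EV_a+\tfrac12\operatorname{dist}(V_a,S)\Big). \tag{3}
$$

We therefore seek producers whose values $V_a$ are far from every subspace of small dimension.

### 4.2. One exponential for each stage

**Example 1.** Fix integers $T\ge3$ and $N\ge7680$. Put $L=T-2$, $\beta_l=2^{-l-2}$ and $I_0=\{1,\dots,N\}$. Given $I_l$, let $I_{l+1}$ be a largest family of nonempty subsets of $I_l$, all of the same size, such that
$$
|r\cap j|\le\beta_l|j|\qquad\text{for distinct } r,j\in I_{l+1}. \tag{4}
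$$
Let $M=|I_L|$.

*The tree.* A node at stage $T-l\ge2$ has *level* $l$ and carries a label in $I_l$. The root has one child for each element of $I_L$. A node with label $j\in I_{l+1}$ has one child for each $i\in j$. Siblings are equally likely. The economy is price driven, with $p=i/N$ at a leaf labeled $i$ and $p=0$ at every other node.

*The technology.* For each level $l$ there is a stock of operating time, and a stock of material $i$ for each $i\in I_l$. All stocks start at zero. The set $\mathcal X_a$ is the unit cube, and $\mathcal U_a=\{u\ge0:\sum u\le1\}$ is a set of activity intensities. Each activity has an effect only at its own stage.

- At level $l+1$, each activity uses one unit of that level's time. Process $r\in I_{l+1}$ also uses one unit of material $r$, and yields one unit of every material $i\in r$. A fallback process uses no material, and yields $\beta_l$ units of every material in $I_l$.
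- At level 0, mode $r\in I_0$ uses one unit of level-0 time and gives output $r/N$ at cost $r^2/(2N^2)$. A variant of this mode also uses one unit of material $r$, and costs $1/(2N^2)$ less.

Define $\eta_0=1/(2N^2)$, $f_0(i)=i^2/(2N^2)$, and
$$
\eta_{l+1}=(1-\beta_l)\eta_l,\qquad f_{l+1}(j)=\beta_l\eta_l+\frac1{|j|}\sum_{i\in j}f_l(i).
$$

*The producers.* There is one producer of size $2^{-M}$ for each $a\in\{0,1\}^{I_L}$. Put
$$
v_a=f_L+\eta_La\in\mathbb R^M,\qquad \sigma=\eta_L/32 .
$$
At the root, producer $a$ chooses an investment $z_a\in[0,1]$ at cost $(\mathbb Ev_a-\sigma)z_a$. This provides $z_a$ units of time for every level and $z_aa_j$ units of each material $j\in I_L$.

Although the technology makes no reference to the node, its value at a node depends on exactly one material stock.

**Lemma 4.** *Suppose a producer enters a level-$l$ node with label $i$. Suppose it holds $z\le1$ units of time for each level $0,\dots,l$, level-$l$ materials $x\in[0,z]^{I_l}$, and no materials of lower level. Its largest expected profit from that node onward, at prices $p$, is $f_l(i)z+\eta_lx_i$.*

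Each stage exponentiates the number of labels, while $\eta_l$ never falls below $\eta_0/2$.

**Theorem 2.** *Example 1 is an economy with $M\ge768\exp_{T-2}(N/768)$ and $\sigma\ge1/(128N^2)$. Moreover:*

*(i) $v^*=-\sigma$, and every solution of SO has $z_a=1$ for all $a$.*

*(ii) In any market with $k\le M/100-2$ contracts, with or without later trading, every equilibrium has total investment $\sum_as_az_a\le2e^{-M/15}$ and loss at least $(1-e^{-M/15})\sigma$.*

A complete market at the root has $M$ securities. An optimally designed market with about one hundredth as many realizes an exponentially small fraction of the surplus.

**Corollary 1.** *There are absolute constants $\kappa_1,\kappa_2,\varepsilon_0>0$ such that, for all $T\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$
\exp_{T-2}\!\big(\kappa_2/\sqrt\varepsilon\big)\ \le\ K(T,\varepsilon)\ \le\ \exp_{T-2}\!\big(\kappa_1/\sqrt\varepsilon\big).
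$$

For long horizons the tower persists at a moderate tolerance.

**Corollary 2.** *There is an absolute constant $T_0$ such that $K(T,1/100)\ge\exp_{T-T_0}(10)$ for all $T>T_0$. In the economies that show this, the spot price is 1 at one stage of each scenario and 0 at all others.*

## 5. Single reservoirs

Example 1 uses many stocks. We now consider the opposite case. A *single-reservoir producer* has $\mathcal U_a=\mathcal X_a=[0,1]$, initial stock 1, dynamics $x_a(n)\le x_a(n_-)-u_a(n)$, output $y_a=u_a$, and 1-Lipschitz costs. Let $K_1(T,\varepsilon)$ be defined as in Definition 2 for economies in which all producers have this form.

**Example 2.** Let $T=4$, let $N\ge4$ be even, and put $J=2N$. The stage-2 nodes are the $M=2^N$ sequences $m=(j_1,\dots,j_N)$ with $j_i\in\{2i-1,2i\}$. Node $m$ has $N$ equally likely children, labeled $j_1,\dots,j_N$, and each of these has one child. There is one producer of size $2^{-J}$ for each $a\in\{-1,1\}^J$.

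Split the release interval $[0,1]$ into blocks $r=1,\dots,J$ of length $1/J$. Costs vanish at zero and are linear on each block. The economy is price driven, with the following data.

| Stage | Price $p$ | Marginal cost on block $r$ |
|---|---|---|
| 1 | $0$ | $0$ |
| 2, node $m$ | $\sum_ij_i/(2JN)$ | $0$ if $r=1$, otherwise $1$ |
| 3, label $j$ | $j/J$ | $(r-a_r/2)/(2J)$ |
| 4 | $(J+\frac12)/(2J)$ | $r/(2J)$ |

The marginal costs lie in $[0,1]$ and are nondecreasing in $r$, so these are single-reservoir producers. At label $j$ the marginal value of water depends on $a_j$ alone. The release decision at node $m$ is therefore a majority vote among $a_{j_1},\dots,a_{j_N}$, and it is the value of this decision that is hard to hedge.

**Theorem 3.** *There are absolute constants $\kappa_3,\kappa_4,\varepsilon_1>0$ such that, for all $T\ge4$ and $0<\varepsilon\le\varepsilon_1$,*
$$
\exp\big(\kappa_3\,\varepsilon^{-2/7}\big)\le K_1(T,\varepsilon)\le\exp\big(\kappa_4T^{3/2}\varepsilon^{-1/2}\big).
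$$
*The lower bound also holds with later trading.*

## 6. Discussion

When producers face only price risk, completeness can be replaced by a number of contracts that depends only on the horizon and the tolerance. Corollary 1 shows that each extra stage exponentiates this number. Evidence that a few options nearly complete a two-stage market therefore gives no general guarantee for a multistage market with storage.

These are worst-case statements. The examples have at least as many scenarios and producers as the number of contracts they require, and we have not optimized the constants. They show that a welfare theorem for a small market needs further hypotheses, such as limited branching or little variety among producers. By Theorem 3, one-dimensional storage is not enough for a bound polynomial in $1/\varepsilon$.

We have not determined the exponent for single reservoirs, which Theorem 3 places between $2/7$ and $1/2$.

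## Appendix A: Equilibrium with contracts: proofs of lemmas

**Proof of Lemma 1.** Restrict purchases to $d(n)\in[-2,2]$. Choose $\bar q>T\max|h_j(n,\pi)|$, where the maximum is over $j$, $n$ and $\pi\in[-1,2]^{\mathcal N}$. Add a player who chooses $(\pi,q)\in[-1,2]^{\mathcal N}\times[-\bar q,\bar q]^k$ to maximize
$$
\sum_n\pi(n)\big(d(n)-y(n)\big)+q^\top\sum_iw_i.
$$
All strategy sets are nonempty, compact and convex. Each player's disbenefit is jointly continuous, and convex in that player's strategy. Such a game has a Nash equilibrium (Rosen 1965).

Since $R_b$ is strictly increasing, $d(n)$ minimizes $C_{bn}(d)+\pi(n)d$ on $[-2,2]$. If $d(n)>y(n)$, then $\pi(n)=2$, and so $d(n)=-2<y(n)$. If $d(n)<y(n)$, then $\pi(n)=-1$, and so $d(n)=2>y(n)$. Both are contradictions, so $d(n)=y(n)\in[-1,1]$. This minimizer is interior. It is therefore a minimizer over $\mathbb R$, and $\pi(n)\in[0,1]$.

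If $\sum_iw_{ij}>0$, then $q_j=\bar q$. This price exceeds the absolute value of the contract's total payment on every path, so every agent chooses $w_{ij}=-\bar w$, a contradiction. The case $\sum_iw_{ij}<0$ is symmetric. □

**Proof of Lemma 2.** At equilibrium prices, producer $a$ could follow the given policy and hold $-s_a\tilde w_a$. Its disbenefit would be nonpositive at every node except the root. By optimality,
$$
R_a(Z_a)\le s_a\big(\tilde c_a(0)-\pi(0)\tilde y_a(0)-q^\top\tilde w_a\big).
$$
The buyer could purchase $\tilde y$ and hold $\tilde w=\sum_as_a\tilde w_a$. Its disbenefit at $n\ne0$ would be $C_{bn}(\tilde y(n))+\tilde c(n)$. Hence
$$
R_b(Z_b)\le R_b\big(C_{bn}(\tilde y(n))+\tilde c(n)\big)-\tilde c(0)+\pi(0)\tilde y(0)+q^\top\tilde w .
$$
Adding these inequalities gives the result. □

**Proof of Lemma 3.** The buyer's problem is unbounded unless $\pi=p$. For the same reason, every later trade has zero expected net cash flow, conditional on the node at which it is made. Later trades therefore contribute nothing to the expectations below.

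Let $\bar h_j(m)$ be the expected total payment of contract $j$ given the stage-2 node $m$. Let $S$ be spanned by $\bar h_1,\dots,\bar h_k$ and the constant vector. The buyer has $R_b(Z_b)=w_b^\top(q-\mathbb E\bar h)$. For a producer, use $\rho\ge\mathbb E$ at nodes other than the root, and then monotonicity and (2) at the root:
$$
\begin{aligned}
R_a(Z_a)&\ge s_ac_a(0)+q^\top w_a+\rho\big(-s_aV_a-w_a^\top\bar h\big)\\
&\ge s_a\Big(c_a(0)-\mathbb EV_a+\tfrac12\operatorname{dist}(V_a,S)\Big)+w_a^\top(q-\mathbb E\bar h).
\end{aligned}
$$
Summing over agents and using $\sum_iw_i=0$ gives (3). □

**Proof of Lemma 4.** We use induction on $l$. At a leaf labeled $i$, mode $r$ earns $f_0(i)-\eta_0(i-r)^2$ per unit of time, and its variant earns $\eta_0$ more. Only the variant of mode $i$ earns more than $f_0(i)$, and its intensity is at most $x_i$. It is optimal to run this variant at intensity $x_i$ and mode $i$ at intensity $z-x_i$. The profit is $f_0(i)z+\eta_0x_i$.

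Now consider a node labeled $j\in I_{l+1}$. Let $u_r\le x_r$ be the process intensities and $u_*$ the fallback intensity, so that $\sum_ru_r+u_*\le z$. Discarding stock cannot help. We may thus take the new stocks to be $x'_i=\sum_{r\ni i}u_r+\beta_lu_*$, which lie in $[0,z]$. By (4),
$$
\frac1{|j|}\sum_{i\in j}x'_i=\sum_ru_r\frac{|r\cap j|}{|j|}+\beta_lu_*\le\beta_lz+(1-\beta_l)x_j ,
$$
with equality when $u_j=x_j$ and $u_*=z-x_j$. There is no cash flow at this node. Averaging $f_l(i)z+\eta_lx_i'$ over its children gives the maximum $f_{l+1}(j)z+\eta_{l+1}x_j$. □

## Appendix B: Set systems and approximation by subspaces

These lemmas use standard counting and spectral arguments. See Nisan and Wigderson (1994), Malykhin (2024) and Lokam (2001), respectively, for related results. We give proofs to fix the constants.

**Lemma 5.** *Let $\lambda\ge2$ be an integer and let $|I|\ge\lambda$. There are at least $\exp(|I|/(6\lambda^2))$ subsets of $I$ of a common size $\mu\ge1$, any two of which share fewer than $2\mu/\lambda$ elements.*

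*Proof.* Put $\mu=\lfloor|I|/\lambda\rfloor\ge|I|/(2\lambda)$. Take $\mu$ disjoint blocks of size $\lambda$ in $I$, and consider the sets consisting of one element from each block. The intersection of a uniformly random such set with a fixed one has a binomial size with mean $\mu/\lambda$. By the Chernoff bound, this size is at least $2\mu/\lambda$ with probability at most $e^{-\mu/(3\lambda)}$. Greedy selection therefore finds at least $e^{\mu/(3\lambda)}$ sets. □

**Lemma 6.** *Let $S\subseteq\mathbb R^M$ be a subspace of dimension at most $M/100$. The fraction of $a\in\{0,1\}^M$ with $\operatorname{dist}(a,S)<1/8$ is at most $e^{-M/15}$.*

*Proof.* Give $W\in S$ the 0–1 pattern that marks the coordinates with $W(m)>\frac12$. Multiplying $W$ by a number slightly below 1 preserves its pattern and moves it off all hyperplanes $W(m)=\frac12$. The number of patterns is thus at most the number of regions into which $M$ hyperplanes can cut $S$. This is at most $\sum_{i\le M/100}\binom Mi\le(100e)^{M/100}$.

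If $\operatorname{dist}(a,S)<1/8$, then $a$ differs from some pattern in fewer than $M/4$ coordinates. By Hoeffding's inequality, each pattern accounts for a fraction at most $e^{-M/8}$ of all $a$. Finally, $\frac18-\frac{\ln(100e)}{100}>\frac1{15}$. □

Write $\langle X\rangle$ for the average entry of a matrix $X$, $|X|$ for its entrywise absolute value, and $\circ$ for the entrywise product.

**Lemma 7.** *Let $F,H,W$ be $A\times M$ matrices. Suppose $F$ has entries in $[-1,1]$, $H$ has entries $\pm1$ and orthogonal columns, and $\gamma=|\langle F\circ H\rangle|$. If $\langle|F-W|\rangle\le\gamma/6$, then $\operatorname{rank}W\ge\gamma\sqrt M/4$.*

*Proof.* Mark each row and column in which $|F-W|$ has average greater than 1. At most a fraction $\gamma/6$ of the rows is marked, and likewise for the columns. Set the marked rows and columns of $W$ to zero to obtain $W'$. Then $\operatorname{rank}W'\le\operatorname{rank}W$ and $\langle|F-W'|\rangle\le\gamma/2$.

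The row sums of $|W'|$ are at most $2M$, and its column sums are at most $2A$. Hence the spectral norm satisfies $\|W'\|\le2\sqrt{AM}$. Also $\|H\|=\sqrt A$. Therefore
$$
\frac\gamma2\le|\langle W'\circ H\rangle|=\frac{|\operatorname{tr}(H^\top W')|}{AM}\le\frac{\operatorname{rank}W'\cdot\|W'\|\,\|H\|}{AM}\le\frac{2\operatorname{rank}W}{\sqrt M}.\qquad\square
$$

## Appendix C: Proofs of main results

Distances in the plane are measured in the maximum norm. We use the following theorem of Bronshtein (1976). There is a constant $\kappa_0$ such that, for $0<\delta\le1$, the nonempty compact convex subsets of $[-1,1]^2$ can be partitioned into at most $\exp(\kappa_0/\sqrt\delta)$ classes, with any two sets in a class at Hausdorff distance at most $\delta$. We call these *$\delta$-classes*.

**Proof of Theorem 1.** Take a solution of SO and put $P(n)=(y(n),c(n))\in[-1,1]^2$. Let $\delta_t=2^{t-T}\varepsilon/6$. For each stage $t$, partition the square into $\lceil2/\delta_t\rceil^2$ cells of diameter at most $\delta_t$.

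*Types.* Define the type $\tau(n)$ of a node $n\ne0$ by backward recursion.

- At stage $T$ it is the cell of $P(n)$.
- At stage $T-1$ it is the cell of $P(n)$ together with the $\delta_T$-class of $Q(n)=\operatorname{conv}\{P(m):m\in n_+\}$.
- At stages $2,\dots,T-2$ it is the cell of $P(n)$ together with the set $\{\tau(m):m\in n_+\}$.

The *history* of $n$ is the sequence of types on the path from stage 2 to $n$.

*A plan that depends only on histories.* Put $r(0)=0$. For $n$ at stages $2,\dots,T-1$, let $r(n)$ be the first child of $r(n_-)$, in a fixed order, that has type $\tau(n)$. Such a child exists at stage 2 because $n$ is one. It exists at later stages because $r(n_-)$ and $n_-$ have the same type. The node $r(n)$ depends only on the history of $n$. In the new plan, each producer uses at $n$ the action and stock that the optimal plan gives it at $r(n)$, and we put $\tilde c_a(n)=c_a(r(n))$. This satisfies (1), since $r(n)_-=r(n_-)$ and the data depend only on the stage. The pair $(\tilde y(n),\tilde c(n))=P(r(n))$ is within $\delta_t$ of $P(n)$. The root decisions are unchanged.

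Now let $m$ be a leaf with parent $n$. The sets $Q(n)$ and $Q(r(n))$ are in the same class, so $Q(r(n))$ has a point within $\delta_T$ of the cell $\tau(m)$. Choose such a point, and write it as a convex combination $\sum_{m'\in r(n)_+}\lambda_{m'}P(m')$. Make both choices depend only on $r(n)$ and $\tau(m)$. At $m$, each producer uses the same convex combination of its optimal actions and stocks, and we put $\tilde c_a(m)=\sum\lambda_{m'}c_a(m')$. By convexity, this satisfies (1) and costs at most $\tilde c_a(m)$. Since outputs are linear, $(\tilde y(m),\tilde c(m))$ is the chosen point. It lies within $2\delta_T$ of $P(m)$.

By Assumption 1, $C_{bn}(\tilde y)+\tilde c$ exceeds $C_{bn}(y)+c$ by at most $2\delta_t$ at stage $t<T$, and by at most $4\delta_T$ at stage $T$. These bounds sum to at most $6\delta_T=\varepsilon$. Thus $R_b(C_{bn}(\tilde y)+\tilde c)\le v^*+\varepsilon$.

*Contracts.* For each history, issue a bond and a forward that pay $1$ and $\pi(n)$, respectively, at the nodes $n$ with that history. Both $\tilde c_a$ and $\tilde y_a$ are constant on these nodes and lie in $[-1,1]$. Let $\tilde w_a$ hold $-\tilde c_a$ of the bond and $\tilde y_a$ of the forward. By Lemma 2, every equilibrium has loss at most $\varepsilon$.

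*Counting.* Let $\Theta_l$ be the number of possible types at stage $T-l$. That stage has at most $169\cdot4^l\varepsilon^{-2}$ cells, so
$$
\Theta_0\le\frac{169}{\varepsilon^2},\qquad \Theta_1\le\frac{676}{\varepsilon^2}e^{\kappa_0\sqrt{6/\varepsilon}},\qquad \Theta_{l+1}\le\frac{676\cdot4^{l}}{\varepsilon^2}\,2^{\Theta_l}\quad(l\ge1).
$$
Put $\xi=\kappa/\sqrt\varepsilon$ with $\kappa\ge3$, and $E_l=\exp_l(\xi)$. Then $E_l\ge4^l\xi$. If the absolute constant $\kappa$ is large enough, then $\Theta_0,\Theta_1\le E_1$, and
$$
676\cdot4^l\varepsilon^{-2}\le676E_l^4\le(e/2)^{E_l}\qquad\text{for all }l.
$$
Induction gives $\Theta_l\le E_l$ for $l\ge1$. Since $E_l^2\le E_{l+1}$, each stage has at most $E_1\cdot E_1E_2\cdots E_{T-2}\le E_{T-2}^2$ histories. The number of contracts is at most
$$
2TE_{T-2}^2\le E_{T-2}^3\le\exp_{T-2}(3\xi).
$$
The last inequality follows by induction from $E_l^3\ge3E_l$. Take $\kappa_1=3\kappa$. □

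**Proof of Theorem 2.** Since $\sum_l\beta_l\le\frac12$, we have $\eta_L\ge\eta_0/2$, and so $\sigma\ge1/(128N^2)$. By Lemma 4, $v_a(m)$ is the expected profit from at most one unit of output, so $v_a\le1$. Also $v_a\ge f_L\ge\eta_0>\sigma$. The unit investment cost therefore lies in $[0,1]$, as do all other cost and output coefficients. This gives Assumption 1, and Assumption 2 is immediate.

Now put $E_l=\exp_l(N/768)$. As $E_0\ge10$, we have $E_1>3072$, and hence $E_l\ge768\cdot4^l$ for $l\ge1$. We claim that $|I_l|\ge768\cdot4^lE_l$. This is an equality for $l=0$. If it holds for $l$, then Lemma 5 with $\lambda=2/\beta_l=2^{l+3}$ gives
$$
|I_{l+1}|\ge\exp\!\Big(\frac{|I_l|}{384\cdot4^l}\Big)\ge E_{l+1}^2\ge768\cdot4^{l+1}E_{l+1}.
$$
This proves the bound on $M$.

(i) The buyer is risk neutral with linear disbenefit, so SO separates over producers. By Lemma 4, the least expected disbenefit per unit size, given $z_a$, is $(\mathbb Ev_a-\sigma)z_a-z_a\mathbb Ev_a=-\sigma z_a$.

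(ii) By Lemma 4 we may take $V_a=z_av_a$ in Lemma 3. Let $S'$ be spanned by $S$ and $f_L$, so that $\dim S'\le k+2\le M/100$. Then
$$
\operatorname{dist}(V_a,S)\ge z_a\eta_L\operatorname{dist}(a,S')=32\sigma z_a\operatorname{dist}(a,S'),
$$
and (3) becomes
$$
\sum_iR_i(Z_i)\ge\sigma\sum_as_az_a\big(16\operatorname{dist}(a,S')-1\big).
$$
Let $z'$ be the sum of $s_az_a$ over producers with $\operatorname{dist}(a,S')<1/8$, and let $z''$ be the sum over the others. The right-hand side is at least $\sigma(z''-z')$, and Lemma 6 gives $z'\le e^{-M/15}$. The loss is thus at least $\sigma(1-e^{-M/15})$.

Each agent can obtain zero disbenefit by doing nothing, so $\sum_iR_i(Z_i)\le0$. Hence $z''\le z'$, and total investment is at most $2e^{-M/15}$. □

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and Lemma 1 with $\bar w=1$. For the lower bound take $N=\lfloor1/(16\sqrt\varepsilon)\rfloor$, which is at least 7680 for small $\varepsilon$. Then $\sigma\ge2\varepsilon$, so the loss in Theorem 2(ii) exceeds $\varepsilon$. It follows that
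$$
K(T,\varepsilon)>M/100-2\ge\exp_{T-2}(N/768).
$$
Since $N\ge1/(32\sqrt\varepsilon)$, we can take $\kappa_2=1/24576$. □

**Proof of Corollary 2.** Take Example 1 with $N=7680$ and any $L\ge1$. Replace each leaf labeled $i$ by a path of $N$ nodes, with price 1 at the $i$th node and 0 at the others. At the $r$th of these stages, the only activity converts material $r\in I_0$ into output, one for one and at no cost. There are now $T=L+7681$ stages.

The base case of Lemma 4 holds with $f_0=0$ and $\eta_0=1$, and its induction step is unchanged. Define $f_l$, $\eta_l$, $v_a$ and $\sigma$ from these starting values. Then $\frac1{64}\le\sigma\le\frac1{32}$ and $\frac14=\beta_0\le v_a\le1$, so investment costs again lie in $[0,1]$. The proof of Theorem 2(ii) applies, and gives a loss greater than $1/100$ whenever $k\le M/100-2$. As $M/100-2\ge\exp_L(10)$, we can take $T_0=7681$. □

**Proof of Theorem 3.** *Lower bound.* It is enough to treat $T=4$, since stages with zero price and cost can be appended. In Example 2, let $V_a(m)$ be the largest expected profit from the stage-2 node $m$, starting with a full reservoir. Then $v^*=-\sum_as_a\mathbb EV_a$. By Lemma 3, the loss is at least $\frac12\sum_as_a\operatorname{dist}(V_a,S)$.

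Consider a stage-3 node labeled $j$. In units of $1/(2J)$, the profit margin on block $r$ is $2j-r+a_r/2$ at stage 3 and $J+\frac12-r$ at stage 4. The blocks fall into three groups:

- The stage-3 blocks $r<j$ and the stage-4 blocks $r\le J-j$ have margin at least $j+\frac12$. There are $J-1$ of them.
- Stage-3 block $j$ has margin $j+a_j/2>0$.
- All other blocks have margin at most $j-\frac12$.

With stock $1-u$, where $0\le u\le1/J$, it is optimal to fill the first group and put the remainder in stage-3 block $j$. The profit is $\Phi_j(a)-u(j+a_j/2)/(2J)$, where $\Phi_j$ is affine in $a$.

At stage 2, a release beyond $1/J$ has marginal cost 1, which exceeds the price. Hence
$$
V_a(m)=\frac1N\sum_i\Phi_{j_i}(a)+\max_{0\le u\le1/J}\Big(-\frac{u}{4JN}\sum_ia_{j_i}\Big)=\Psi_m(a)+\frac{F(a,m)}{32N^2},
$$
where $\Psi_m$ is affine in $a$ and $F(a,m)=|\sum_ia_{j_i}|/N$.

The vectors $(\Psi_m(a))_m$ span a space of dimension at most $J+1$. Add this space to $S$ to obtain $S'$, of dimension at most $k+2N+2$. Let row $a$ of $W$ be a nearest point of $S'$ to $F(a,\cdot)$. Then
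$$
\text{loss}\ge\frac{\langle|F-W|\rangle}{64N^2},\qquad\operatorname{rank}W\le k+2N+2. \tag{5}
$$

Put $H(a,m)=\prod_ia_{j_i}$. Its columns are distinct characters of $\{-1,1\}^J$, so they are orthogonal. For independent uniform signs $e_1,\dots,e_N$,
$$
\langle F\circ H\rangle=\frac1N\,\mathbb E\Big[\big|\textstyle\sum_ie_i\big|\prod_ie_i\Big].
$$
Condition on $e_3,\dots,e_N$, whose sum $s$ is even. The average of $e_1e_2|e_1+e_2+s|$ is $(|s+2|-2|s|+|s-2|)/4$, which is 1 if $s=0$ and 0 otherwise. When $s=0$, the product $e_3\cdots e_N$ equals $(-1)^{N/2-1}$. Therefore
$$
\gamma=|\langle F\circ H\rangle|=\frac1N\binom{N-2}{N/2-1}2^{-(N-2)}\ge\frac1{\sqrt2\,N^{3/2}}.
$$

Suppose the loss is at most $N^{-7/2}/544$. Since $384\sqrt2<544$, (5) gives $\langle|F-W|\rangle\le\gamma/6$. Lemma 7 then gives
$$
k+2N+2\ge\frac{2^{N/2}}{6N^{3/2}}.
$$
Taking $N$ to be the largest even integer not exceeding $(544\varepsilon)^{-2/7}$ proves the lower bound for small $\varepsilon$.

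*Upper bound.* Let $\delta=\varepsilon/(2T)$. Put two producers in the same group if, for every $t$, their sets $\{(u,v):0\le u\le1,\ C_{at}(u)\le v\le1\}$ are in the same $\delta$-class. There are at most $\exp(\kappa_0T/\sqrt\delta)$ groups. Since costs are 1-Lipschitz, the cost functions within a group differ by at most $2\delta$. Let $\bar C_{jt}$ be their pointwise maximum in group $j$, which is convex.

All producers have the same feasible set. Each member of group $j$ can therefore follow the size-weighted average $\bar u_j$ of the group's socially optimal policies, at cost at most $\tilde c_a(n)=\bar C_{jt}(\bar u_j(n))$. Total output is unchanged, and Jensen's inequality gives $\tilde c(n)\le c(n)+2\delta$.

Issue one contract for each group, paying $\pi(n)\bar u_j(n)-\bar C_{jt}(\bar u_j(n))$, and take $\bar w=1$. An equilibrium exists by Lemma 1, and its loss is at most $2T\delta=\varepsilon$ by Lemma 2. This proves the upper bound with $\kappa_4=\sqrt2\,\kappa_0$. □
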